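# A Note on the Role of ψ in Deviation Inequalities of ψ-Weakly Dependent Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract**

The worst-case tail of the sample mean is determined for bounded, centered, stationary ψ-weakly dependent sequences with coefficients $\theta_r=O(r^{-a})$, $a>1$, in terms of a growth order $b\in[0,\infty]$ of the function ψ. For $2b\ne a+1$ and $n^{-1/2+\epsilon}\le t\le t_0$, with $t_0$ a small constant, the largest possible value of $P(|S_n|/n\ge t)$ has the exact order $\min\{n^{-a}t^{-d},(nt^2)^{-\lfloor a\rfloor}\}$, where $d$ is the median of $a+1$, $2b$ and $2\lceil a\rceil$. For $2b=a+1$ a logarithmic factor is necessary, and a power of a logarithm suffices. For $1<b<\infty$, the central limit theorem is shown to hold for all bounded stationary sequences with coefficients $\theta_r$ and ψ of order $b$ if and only if $\theta_r=o(r^{-b})$.

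**Keywords:** Weak dependence, deviation inequality, central limit theorem, partial sum of random variables.

## 1. Introduction

In this paper, we determine how the function ψ affects the partial sum $S_n=\sum_{k=1}^nX_k$ of a bounded stationary ψ-weakly dependent sequence. In the definition of Doukhan and Louhichi (1999), the covariance between $u$ past variables and $v$ future variables is bounded by a product of two factors. The factor $\theta_r$ decays with the gap $r$, while the factor ψ may grow with $u$ and $v$.

Hwang and Shin (2014) stated an exponential inequality under $\theta_r=o(r^{-2})$ without specifying a particular ψ. That inequality does not hold (Remark 2), but its form raises a natural question. Which bound is valid for every ψ, and how much is gained when ψ grows slowly? Bounds growing like $(u+v)^b$ are also familiar from mixing random fields; see Tran (1990).

Several inequalities are known under polynomial decay $\theta_r=O(r^{-a})$. Doukhan and Louhichi (1999) and Doukhan and Neumann (2007) bounded moments of even order. For strong mixing, the Fuk–Nagaev inequality of Rio (2000) bounds $P(|S_n|\ge x)$ with a remainder $nx^{-a-1}$, and Dedecker *et al.* (2018) showed that slowly mixing Markov chains attain this order. Dedecker *et al.* (2023) obtained a Fuk–Nagaev inequality under coefficients involving conditional expectations given the whole past. Doukhan and Wintenberger (2007) proved invariance principles for two particular functions ψ. None of these results identifies the worst case as a function of the growth of ψ.

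We show that there are three regimes. If the growth order $b$ of ψ is below $(a+1)/2$, the worst case is that of strong mixing. Between $(a+1)/2$ and $\lceil a\rceil$ a new rate appears, which varies continuously with $b$. From $\lceil a\rceil$ on, Markov's inequality with even moments cannot be improved. For $1<b<\infty$ we also give a necessary and sufficient condition on $\theta_r$ for the central limit theorem to hold throughout the class.

The closest precedents for our examples concern limited independence. Derksen *et al.* (2024) proved that even-moment bounds are sharp for finite families of $k$-wise independent or small-bias signs. Bradley and Pruss (2009) constructed stationary $N$-tuplewise independent sequences which violate the central limit theorem. Our examples must in addition satisfy a prescribed covariance bound for all gaps and all numbers of variables.

Section 2 recalls ψ-weak dependence and defines the order of ψ. Section 3 states three theorems, and Section 4 contains the proofs.

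## 2. ψ-Weak Dependence

Let $\mathrm{Lip}(g)$ be the Lipschitz modulus of $g:\mathbb R^u\to\mathbb R$ for the $l_1$-norm, and let $\mathcal L_u=\{g:\|g\|_\infty\le1,\ \mathrm{Lip}(g)<\infty\}$. Throughout, $\theta=(\theta_r)_{r\ge1}$ is a nonincreasing sequence tending to zero, and ψ takes finite nonnegative values.

**Definition 1.** (Doukhan and Louhichi, 1999) *A sequence $\{X_k\}_{k\in\mathbb Z}$ is $(\theta,\mathcal L,\psi)$-weakly dependent if*
$$|\mathrm{Cov}(g(X_{i_1},\dots,X_{i_u}),h(X_{j_1},\dots,X_{j_v}))|\le\psi(g,h,u,v)\,\theta_r$$
*whenever $g\in\mathcal L_u$, $h\in\mathcal L_v$ and $i_1\le\dots\le i_u<i_u+r\le j_1\le\dots\le j_v$.*

Note that indices may be repeated. The following definition summarizes ψ by one number.

**Definition 2.** *The function ψ is of order $b\in[0,\infty)$ if, for some constant $K$,*
$$\psi(g,h,u,v)\le K(u+v)^b\quad\text{whenever}\quad \max\{\mathrm{Lip}(g),\mathrm{Lip}(h)\}\le(u+v)^{-1/2}.$$
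*Every ψ is said to be of order $\infty$.*

The normalization is that of a test on a sample mean: a bias $t$ is detected from about $t^{-2}$ observations by a function with Lipschitz modulus about $t$. The basic example of order $b$ is
$$\psi^{(b)}(g,h,u,v)=(u+v)^b\|g\|_\infty\|h\|_\infty .$$
The six functions listed by Hwang and Shin (2014) have the following orders.

| Function | Order |
|---|---|
| $\psi_0=4\Vert g\Vert_\infty\Vert h\Vert_\infty$ and $\psi_1=\min(u,v)\mathrm{Lip}(g)\mathrm{Lip}(h)$ | $0$ |
| $\psi_2=4(u+v)\min\{\mathrm{Lip}(g),\mathrm{Lip}(h)\}$ and $\eta=u\mathrm{Lip}(g)+v\mathrm{Lip}(h)$ | $1/2$ |
| $\kappa=uv\mathrm{Lip}(g)\mathrm{Lip}(h)$ and $\lambda=\eta+\kappa$ | $1$ |

We write $\mathcal W(\theta,\psi)$ for the class of strictly stationary $(\theta,\mathcal L,\psi)$-weakly dependent sequences with $EX_0=0$ and $|X_0|\le1$. Other bounded sequences are covered by centering and scaling.

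## 3. Main Results

For $a>1$ and $0\le b\le\infty$, let
$$R(n,t)=\min\left\{\frac1{n^at^d},\ \frac1{(nt^2)^{\lfloor a\rfloor}}\right\},\qquad
d=\begin{cases}a+1,&2b\le a+1,\\ 2b,&a+1\le 2b\le2\lceil a\rceil,\\ 2\lceil a\rceil,&b\ge\lceil a\rceil.\end{cases}\tag{3.1}$$

**Theorem 1.** *Let $\{X_k\}\in\mathcal W(\theta,\psi)$, where $\theta_r\le Kr^{-a}$, $a>1$, and ψ is of order $b\in[0,\infty]$. If $2b\neq a+1$, then for every $\epsilon>0$ there is a constant $C$ such that*
$$P\left(\frac{|S_n|}n\ge t\right)\le C\,R(n,t)\qquad\text{for all }n\ge1,\ t\ge n^{-1/2+\epsilon}.$$
*If $2b=a+1$, the same holds with the extra factor $\log^{4a+7}(2+1/t)$. For finite $b$, the constant depends only on $a$, $b$, $\epsilon$, $K$ and the constant of Definition 2.*

**Theorem 2.** *Let $a>1$, $0\le b<\infty$ and $\theta_r=r^{-a}$. There are positive constants $c,A,t_0$, depending only on $a$ and $b$, such that for all $n$ and $An^{-1/2}\le t\le t_0$ some $\pm1$-valued sequence in $\mathcal W(\theta,\psi^{(b)})$ satisfies*
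$$P\left(\frac{|S_n|}n\ge t\right)\ge c\,R(n,t).$$
*If $2b=a+1$, the right side may be multiplied by $\log(1/t)$. If $b=0$, one sequence serves for all such $n$ and $t$.*

**Theorem 3.** *Let $1<b<\infty$.*

*(a) Suppose that $\theta_r=o(r^{-b})$ and ψ is of order $b$. For every $\{X_k\}\in\mathcal W(\theta,\psi)$, the series $\sigma^2=\sum_{k\in\mathbb Z}EX_0X_k$ converges, and $n^{-1/2}S_{\lfloor n\cdot\rfloor}$ converges in distribution in $D[0,1]$ to $\sigma W$, where $W$ is a standard Brownian motion.*

*(b) Suppose that $\limsup_r r^b\theta_r>0$. There is a $\pm1$-valued sequence in $\mathcal W(\theta,\psi^{(b)})$ such that $\mathrm{Var}(S_n)=O(n)$ and $S_n/\sqrt n$ converges along a subsequence to a law which is neither normal nor degenerate.*

**Remark 1.** The function $R$ is the same for $b=\lceil a\rceil$ and $b=\infty$. Hence Theorems 1 and 2 also give the best bound valid for every ψ. For $t\ge n^{-1/2}$, the second term in (3.1) matters only if $a$ is not an integer and $b>a$. For example, if $a=5/2$ and ψ is arbitrary, the worst case is $n^{-2}t^{-4}$ for $t\le n^{-1/4}$ and $n^{-5/2}t^{-6}$ for larger $t$, within the range of the two theorems.

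**Remark 2.** Theorem 1 of Hwang and Shin (2014) asserts, for bounded sequences with $\theta_r=o(r^{-2})$, the bound $C_0\log n\,\exp(-n^{1/4}t/(2\log n))$ for large $n$. Theorem 2 with $a=3$ and $b=0$ contradicts it, as do the examples of Dedecker *et al.* (2018). Their proof treats an exponential moment as bounded because its exponent tends to zero in probability. For $\theta_r=O(r^{-2})$ the correct worst-case orders are
$$n^{-2}t^{-3}\ \ (b<3/2),\qquad n^{-2}t^{-2b}\ \ (3/2<b\le2),\qquad n^{-2}t^{-4}\ \ (b\ge2).$$
By Theorem 3, their condition $\theta_r=o(r^{-2})$ guarantees the central limit theorem for all ψ of order $b$ exactly when $b\le2$.

**Remark 3.** By Theorem 3(b), no polynomial rate implies the central limit theorem if ψ is unrestricted. For the six functions of Section 2, Theorem 3(a) applies whenever $\theta_r=O(r^{-a})$ with $a>1$. The conditions of Doukhan and Wintenberger (2007), who also treat unbounded variables, reduce in the bounded case to $a>2$ for κ and $a>4$ for λ.

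**Remark 4.** Sharpness refers to the class of all ψ of a given order, and a particular ψ may admit a better bound. The exact logarithmic factor at $2b=a+1$ is not determined here.

## 4. Proofs

The letters $c,C$ denote positive constants which may change from line to line. For complex variables, $\mathrm{Cov}(U,V)=EUV-EU\,EV$. We write $S_I=\sum_{k\in I}X_k$. Lemmas 1–4 concern a sequence in $\mathcal W(\theta,\psi)$.

Let ψ be of finite order $b$, and let $g,h$ be complex Lipschitz functions on $[-1,1]^u$ and $[-1,1]^v$. Extend them by truncating each coordinate, separate real and imaginary parts, and rescale. The covariance in Definition 1 is then at most
$$4K\,\|g\|_*\|h\|_*(u+v)^b\theta_r,\qquad \|g\|_*=\max\{\|g\|_\infty,(u+v)^{1/2}\mathrm{Lip}(g)\}.\tag{4.1}$$

The first lemma replaces a long sum by a random subsample. The identity behind it is known in simulation as the Poisson estimator; see Beskos *et al.* (2006).

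**Lemma 1.** *Let ψ be of finite order $b$. Let $I,J$ be finite sets with $\max I+r\le\min J$, let $s_k$ be real numbers, and put $\omega=1+\sum_{k\in I\cup J}|s_k|$. Then*
$$\Big|\mathrm{Cov}\Big(e^{\mathrm i\sum_Is_kX_k},e^{\mathrm i\sum_Js_kX_k}\Big)\Big|\le C\omega^{2b}\theta_r.$$

**Proof:** Let $N_k$ be Poisson variables with means $\omega|s_k|$, independent of each other and of the sequence. Put
$$G=\prod_{k\in I}\Big(1+\frac{\mathrm i\,\mathrm{sign}(s_k)X_k}\omega\Big)^{N_k},$$
and define $H$ in the same way from $J$. Averaging $G$ and $H$ over the $N_k$ gives the two exponentials. Since they involve disjoint groups of the $N_k$, the covariance in the lemma equals $E\,\mathrm{Cov}(G,H\mid (N_k))$.

Given the $N_k$, $G$ is a function of $u=\sum_IN_k$ variables, counted with repetition. This function is bounded by $e^{u/(2\omega^2)}$ and has Lipschitz modulus at most $\omega^{-1}e^{u/(2\omega^2)}$. The same holds for $H$ with $v=\sum_JN_k$. If $uv=0$, the conditional covariance vanishes. Otherwise, with $N=u+v$, (4.1) bounds it by
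$$4K(1+N/\omega^2)\,e^{N/(2\omega^2)}N^b\theta_r\le C\omega^{2b}e^{N/\omega^2}\theta_r.$$
Finally, $N$ is Poisson with mean at most $\omega^2$, so $Ee^{N/\omega^2}\le e^{e-1}$. □

**Lemma 2.** *Let ψ be of finite order $b$, and let $I,J$ be as in Lemma 1, with at most $\ell$ elements each. For $z>0$,*
$$P(|S_I|\ge z,\ |S_J|\ge z)\le P(|S_I|\ge z/2)\,P(|S_J|\ge z/2)+C(1+\ell/z)^{2b}\theta_r.$$

**Proof:** Fix a smooth function $F$ with values in $[0,1]$, equal to $0$ on $[-1/2,1/2]$ and to $1$ outside $(-1,1)$. Then $1-F(y)=\int f(s)e^{\mathrm isy}ds$ with $f$ rapidly decreasing. By Lemma 1,
$$|\mathrm{Cov}(F(S_I/z),F(S_J/z))|\le C(1+\ell/z)^{2b}\theta_r\iint|f(s)f(s')|(1+|s|+|s'|)^{2b}\,ds\,ds',$$
and the result follows. □

The next lemma is due to Doukhan and Louhichi (1999). We include the argument to show that it needs no condition on ψ.

**Lemma 3.** *If $\theta_r\le Kr^{-a}$ with $a>1$, then $ES_n^{2q}\le C(n^q+n^{2q-a})$ for every integer $q\ge1$.*

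**Proof:** Let $A_p=\sum_{1\le k_1\le\dots\le k_p\le n}|EX_{k_1}\cdots X_{k_p}|$, so that $A_1=0$. Split each tuple at a largest gap $r$ and apply Definition 1 to the two products of truncated coordinates. For fixed $p$, only finitely many values of ψ occur. At most $pn(r+1)^{p-2}$ tuples have largest gap $r$. Hence
$$A_p\le\sum_{l=2}^{p-2}A_lA_{p-l}+Cn\sum_{r=0}^{n-1}(r+1)^{p-2-a}.$$
The last term is at most $Cn^{e(p)}$, where $e(p)=\max(p/2,p-a)$. Since $e(l)+e(p-l)\le e(p)$, induction gives $A_p\le Cn^{e(p)}$. Finally, $ES_n^{2q}\le(2q)!A_{2q}$. □

For real $m\ge1$, let $T(m,x)=\max_{1\le k\le m}P(|S_k|\ge x)$. The following lemma uses a squaring argument in the spirit of Hoffmann-Jørgensen (1974) at each dyadic scale.

**Lemma 4.** *Let $\theta_r\le Kr^{-a}$ with $a>1$, and let ψ be of finite order $b$. Put $\beta=\max(a+1,2b)$ and $B(m,x)=m^{\beta-a}x^{-\beta}\Lambda(m/x)$, where $\Lambda(s)=\log^{4a+7}(2+s)$ if $2b=a+1$ and $\Lambda=1$ otherwise. For every integer $q\ge1$,*
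$$T(m,x)\le C_q\{(m/x^2)^q+B(m,x)\},\qquad m\ge1,\ x>0.\tag{4.2}$$

**Proof:** We may assume $\max(\sqrt m,288)<x\le m$, since (4.2) is trivial otherwise. Let $J$ be the least integer with $m2^{-J}\le x/4$. Put $m_0=m$, $x_0=x$, and for $0\le j<J$,
$$L_j=32\{1+\min(j,J-1-j)\}^2,\qquad \ell_j=\lceil m_j/L_j\rceil,\qquad z_j=x/L_j^2,$$
$$m_{j+1}=m_j(1/2+2/L_j),\qquad x_{j+1}=x_j-x/L_j.$$
Since $\sum_j1/L_j\le1/8$, we have $m2^{-j}\le m_j\le2m2^{-j}$ and $x_j\ge7x/8$. In particular $m_J<x_J$, so $T(m_J,x_J)=0$. For $j<J$ we have $m_j>2^{J-1-j}x/4\ge L_j$. Hence $m_j/L_j\le\ell_j\le2m_j/L_j$ and $1\le\ell_j/z_j\le4L_j2^{-j}m/x$.

Let $k\le m_j$. Divide $\{1,\dots,k\}$ into at most $L_j$ consecutive pieces of length $\ell_j$, the last one possibly shorter. With $h=\lfloor m_j/(2\ell_j)\rfloor$, form one window from the pieces numbered at most $h+1$ and another from those numbered at least $h+1$. Each window has length at most $m_j/2+\ell_j\le m_{j+1}$, and any two adjacent pieces lie in a common window.

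Call a piece large if its sum is at least $z_j$ in absolute value. Unless two nonadjacent pieces are large, one window contains all the large pieces. The pieces outside that window then contribute at most $L_jz_j=x/L_j$. By Lemma 2,
$$T(m_j,x_j)\le2T(m_{j+1},x_{j+1})+L_j^2\{T(\ell_j,z_j/2)^2+C(\ell_j/z_j)^{2b}\ell_j^{-a}\}.$$
Iteration gives
$$T(m,x)\le\sum_{j<J}2^jL_j^2\,T(\ell_j,z_j/2)^2+Cm^{2b-a}x^{-2b}\sum_{j<J}L_j^{2+2b+a}\,2^{j(a+1-2b)}.\tag{4.3}$$

The second term in (4.3) is at most $CB(m,x)$. For $2b>a+1$, this follows from $L_j\le32(1+j)^2$. For $2b<a+1$, it follows from $L_j\le32(J-j)^2$ and $2^J\le8m/x$. For $2b=a+1$, the sum is at most $CJ^{4a+7}$.

We now use induction on $q$. The case $q=1$ follows from Lemma 3 and Chebyshev's inequality. Suppose that (4.2) holds for $q$. Apply it to one factor of $T(\ell_j,z_j/2)^2$, and apply Chebyshev's inequality to the other. Since $\beta-a\ge1$,
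$$T(\ell_j,z_j/2)^2\le CL_j^{C}\,4^{-j}\,\frac m{x^2}\,\{(m/x^2)^q+B(m,x)\}.$$
As $\sum_j2^{-j}(1+j)^C<\infty$ and $m/x^2\le1$, (4.3) yields (4.2) for $q+1$. □

**Proof of Theorem 1:** We may assume $t\le1$. Lemma 3 with $q=\lfloor a\rfloor$ and $q=\lceil a\rceil$ gives the bounds $C(nt^2)^{-\lfloor a\rfloor}$ and $Cn^{-a}t^{-2\lceil a\rceil}$. This settles $b=\infty$. For finite $b$, apply Lemma 4 with $x=nt$ and $2\epsilon q\ge a$. Then $(nt^2)^{-q}\le n^{-a}$, and we obtain the further bound $Cn^{-a}t^{-\beta}\Lambda(1/t)$. Since $d=\min(\beta,2\lceil a\rceil)$, the smallest of the three bounds gives the result. □

To prove Theorems 2 and 3(b), we perturb Gaussian white noise along a family of directions while preserving its low-order moments. Distributions with one such hidden direction were used for computational lower bounds by Diakonikolas *et al.* (2017).

Let $\phi$ be the standard normal density. For a finitely supported signed measure $\nu$, write $\hat\nu(s)=\int e^{\mathrm isy}\nu(dy)$ and $\phi_{\nu,\rho}(z)=\int\phi(z-\rho y)\nu(dy)$.

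Choose a set $\mathcal M\subset\{2,4,8,\dots\}$ of *scales*. For each $m\in\mathcal M$, choose a vector $w_m$ supported on $\{0,\dots,m-1\}$ and a symmetric, finitely supported signed measure $\nu_m$ of total mass one. A *block* of scale $m$ is an interval $B$ of $m$ integers. We write $w_B$ for the translate of $w_m$ to $B$, and $\nu_B=\nu_m$. A *layout* is a family $\Gamma$ of blocks in which blocks of equal scale are disjoint. For given $a>1$, $b\ge0$ and $0<\alpha\le1$, we make the following assumptions:

(i) $\phi_{\nu_m,1}\ge0$;

(ii) $\|\phi_{\nu_m,\rho}-\phi\|_{L^1}\le\alpha u^bm^{-a}$ for $1\le u\le m$ and $0\le\rho\le\sqrt u\,\|w_m\|_\infty$;

(iii) $\sum_{B\in\Gamma}\langle s,w_B\rangle^2\le2\|s\|_2^2$ for every layout $\Gamma$ and every finitely supported $s$.

Given $\Gamma$, let
$$Y=\xi+G+\sum_{B\in\Gamma}\zeta_Bw_B,$$
with all terms independent. Here $\xi$ is standard Gaussian white noise, $G$ is centered Gaussian with covariance $2I-\sum_Bw_Bw_B^{\top}$, and $\zeta_B$ has density $\phi_{\nu_B,1}$.

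By (ii), $|\hat\nu_m(\rho s)-1|\le e^{s^2/2}\alpha u^bm^{-a}$ for the stated values of $\rho$. Together with (iii), this shows that the products of the characteristic functions converge locally uniformly. Thus the series converges almost surely at each site, and
$$Ee^{\mathrm i\langle s,Y\rangle}=e^{-3\|s\|_2^2/2}\prod_{B\in\Gamma}\hat\nu_B(\langle s,w_B\rangle).\tag{4.4}$$

To obtain stationarity, take independent Bernoulli marks $U_{m,k}$ with mean $1/m$. The *random layout* contains the block $\{k,\dots,k+m-1\}$ if $U_{m,k}=1$ and $U_{m,k+1}=\dots=U_{m,k+m-1}=0$. This event has probability at least $1/(em)$, and the chosen blocks of one scale are disjoint. With the random layout, $Y$ is stationary and symmetric. Our examples are $X_k=\mathrm{sign}\,Y_k$.

**Lemma 5.** *Assume (i)–(iii).*

*(a) Deleting a block of scale $m$ from a layout changes the joint law of any $u$ coordinates of $Y$ by at most $\alpha u^bm^{-a}$ in total variation norm. There is no change if the block contains none of these sites. For several blocks, the bounds add.*

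*(b) Let $m(r)$ be the least scale which is at least $r/2$, with $m(r)=\infty$ if there is none. For a fixed layout or the random layout, bounded measurable $g,h$, and indices as in Definition 1,*
$$|\mathrm{Cov}(g(Y_{i_1},\dots,Y_{i_u}),h(Y_{j_1},\dots,Y_{j_v}))|\le6\alpha\,m(r)^{-a}\,\psi^{(b)}(g,h,u,v).$$

*(c) For a fixed layout or the random layout, each $Y_k$ has an even density $p$ with $|p'|\le1$ and $c_0\le p\le1/2$ on $[-1,1]$, where $c_0>0$ is an absolute constant.*

**Proof:** (a) By (4.4), deleting $B$ has the same effect as replacing $\zeta_B$ by a standard normal variable. Let $\rho$ be the Euclidean norm of $w_B$ restricted to the $u$ sites, so that $\rho\le\sqrt{\min(u,m)}\,\|w_m\|_\infty$. On these sites, the replacement affects only the component of $\xi+\zeta_Bw_B$ along the restricted vector. This component is independent of the orthogonal ones. Its two laws are the convolutions of $\phi_{\nu_m,\rho}$ and of $\phi$ with $N(0,\rho^2)$, so (ii) applies. Infinitely many deletions are handled by (4.4) and the lower semicontinuity of total variation.

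(b) Put $k=i_u+\lfloor r/2\rfloor$, and delete all blocks containing both $k$ and $k+1$. There is at most one of each scale, and those of scale less than $r/2$ contain none of the given sites. By (a), the joint law changes by at most $\Delta=2\alpha(u+v)^bm(r)^{-a}$.

After the deletion, (4.4) factorizes, so $(Y_i)_{i\le k}$ and $(Y_i)_{i>k}$ are independent. This remains true for the random layout, because the blocks on each side are determined by the marks on that side. The covariance is therefore at most $3\Delta\|g\|_\infty\|h\|_\infty$.

(c) Deleting all blocks turns $Y_k$ into a $N(0,3)$ variable and changes probabilities by at most $1/2$. Hence $P(|Y_k|\le4)\ge0.47$, and so $P(|Y_k-\xi_k|\le6)\ge0.4$. Since $p(z)=E\phi(z-Y_k+\xi_k)$, the assertions hold with $c_0=0.4\,\phi(7)$. □

Let $D=\delta_{-1}-2\delta_0+\delta_1$, and let $D^l$ be its $l$-th convolution power, with $D^0=\delta_0$. Since $\hat D(s)=2\cos s-2$, the moments of $D^l$ of order less than $2l$ vanish, and the moment of order $2l$ does not. The ratio $\phi_{D^l,1}(z)/\phi(z)$ is a linear combination of $\cosh(jz)$, $0\le j\le l$, with a positive coefficient for $j=l$. Also, if the moments of a signed measure $\mu$ of order less than $j$ vanish, Taylor's formula gives
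$$\|\phi_{\mu,\rho}\|_{L^1}\le C_j\,\rho^j\int|y|^j\,|\mu|(dy).\tag{4.5}$$

**Lemma 6.** *Let $q\ge0$ be an integer, $y\ge1$ and $\chi_y=(\delta_y+\delta_{-y})/2$. There is a symmetric, finitely supported signed measure $\mu_y$ of total mass $-1$ such that, with $C$ depending only on $q$,*
$$\phi_{\mu_y,1}\ge-Cy^{2q}\phi,\qquad \|\phi_{\chi_y+\mu_y,\rho}\|_{L^1}\le C\min\{(\rho y)^{2q},(\rho y)^{2q+2}\}\quad(0\le\rho\le1).$$

**Proof:** Solving a triangular system, we find numbers $c_l(y)$ with $|c_l(y)|\le Cy^{2l}$ such that $\sum_{l=0}^qc_l(y)D^l$ and $\chi_y$ have the same moments up to order $2q+1$. Put
$$\mu_y=y^{2q}D^{q+1}-\sum_{l=0}^qc_l(y)D^l.$$
Then $\phi_{\mu_y,1}(z)/\phi(z)\ge y^{2q}\{c\cosh((q+1)z)-C\cosh(qz)\}$, and the expression in braces is bounded below. This proves the first inequality.

For $\rho y\le1$, the second inequality is (4.5) applied to $\chi_y+\mu_y$ with $j=2q+2$. For $\rho y>1$, apply (4.5) to each $D^l$ separately. This gives the bound $1+Cy^{2q}\rho^{2q+2}+C\sum_{l\le q}(\rho y)^{2l}\le C(\rho y)^{2q}$. □

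**Proof of Theorem 2:** Fix an integer $q\ge0$ with $q\le b\le q+1$. We shall choose the scales and numbers $\omega_m,\tau_m\in(0,1]$ such that $\sum_m\omega_m^2\le2$ and $y_m:=\tau_m\sqrt m/\omega_m\ge1$. Let $w_m$ equal $\omega_m/\sqrt m$ on its support, so that (iii) holds. Put
$$\pi_m=c_1\min\{m^{-a}\tau_m^{-2b},\,y_m^{-2q}\},\qquad \nu_m=\delta_0+\pi_m(\chi_{y_m}+\mu_{y_m}).$$

For $\rho$ as in (ii), we have $\rho\le1$ and $\rho y_m\le\tau_m\sqrt u$. Lemma 6 therefore gives
$$\|\phi_{\nu_m,\rho}-\phi\|_{L^1}\le C\pi_m(\tau_m\sqrt u)^{2b}\le Cc_1u^bm^{-a},\qquad \phi_{\nu_m,1}-\pi_m\phi_{\chi_{y_m},1}\ge(1-Cc_1)\phi.$$
For small $c_1=c_1(a,b)$, conditions (i) and (ii) hold with $\alpha=2^{-a}/6$. By Lemma 5(b), $\{X_k\}\in\mathcal W(\theta,\psi^{(b)})$.

The second inequality also shows that the law of $\zeta_B$ is a mixture in which $N(y_m,1)$ has weight $\pi_m/2$. Let $E_B$ be the event that $\zeta_B$ is drawn from this component. Given $\Gamma$ and $E_B$, the process $Y$ is distributed as $Y'+\tau_m1_B$, where $Y'$ is built on $\Gamma\setminus\{B\}$. If $B\subset[1,n]$, Lemma 5 shows that $S_n$ has conditional variance at most $Cn$ and conditional mean
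$$\sum_{k\in B}P(|Y'_k|<\tau_m)\ge2c_0\tau_mm.$$
Put $x=nt$, take $A\ge1$ large, and let $t_0=(c_0/4)^2$. By Chebyshev's inequality, $P(S_n\ge x\mid\Gamma,E_B)\ge1/2$ whenever $c_0\tau_mm\ge x$.

Let $\mathcal M'$ be a set of scales with $m\le n/2$ and $c_0\tau_mm\ge x$, and put $H=\sum_{m\in\mathcal M'}n\pi_m/m$. Let $Z$ count the blocks $B\in\Gamma$ with scale in $\mathcal M'$ for which $B\subset[1,n]$ and $E_B$ occurs. Given $\Gamma$, $Z$ is a sum of independent indicators and has mean at most $H$. Thus
$$EZ\ge H/(4e),\qquad EZ^2\le H+H^2,\qquad E[Z1_{\{S_n\ge x\}}]\ge EZ/2.$$
The Cauchy–Schwarz inequality gives
$$P(S_n\ge x)\ge c\min(1,H).\tag{4.6}$$
Since $R(n,t)\le1$, it remains to choose the parameters so that $H$ is large enough.

*Case 1: $2b<a+1$.* As $\psi^{(0)}\le\psi^{(b)}$, we may take $b=q=0$. Use all scales, with $\tau_m=1$ and $\omega_m=m^{-1/2}$. This sequence does not depend on $n$ or $t$, and $\pi_m=c_1m^{-a}$. Let $\mathcal M'$ consist of the scale in $[x/c_0,2x/c_0)$. Then $H\ge cnx^{-a-1}\ge cR(n,t)$.

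*Case 2: $2b>a+1$.* We may assume $b\le\lceil a\rceil$, so that $q=\lceil b\rceil-1\le\lfloor a\rfloor$. Use the single scale $m\in(n/4,n/2]$, with $\omega_m=1$ and $\tau_m=x/(c_0m)$. Then $\tau_m\le1\le y_m$, and
$$H\ge c\min\{n^{-a}t^{-2b},(nt^2)^{-q}\}\ge cR(n,t).$$

*Case 3: $2b=a+1$.* Take $q=\lceil b\rceil-1$, so that $q<b<a$. Let $\mathcal M=\mathcal M'$ consist of the powers of two in $[x/c_0,n/2]$. There are at least $c\log(1/t)$ of them. Put $\omega_m^2=1/\log_2n$ and $\tau_m=x/(c_0m)$. Since $m\ge\sqrt n$ and $\tau_m^2m\ge1$,
$$m^{-a}\tau_m^{-2b}y_m^{2q}=m^{b-a}(\tau_m^2m)^{q-b}(\log_2n)^q\le C.$$
Hence $\pi_m\ge cm^{-a}\tau_m^{-2b}\ge cmx^{-a-1}$, and $H\ge cnx^{-a-1}\log(1/t)$. The quantity $nx^{-a-1}\log(1/t)$ is bounded because $x\ge\sqrt n$. So (4.6) completes the proof. □

**Proof of Theorem 3:** (a) The covariances are summable, so $ES_n^2/n\to\sigma^2$. Lemma 4 with $a=b$ and $q\ge b$ gives $P(|S_n|\ge y\sqrt n)\le Cy^{-2b}$ for $y\ge1$. Therefore $E|S_n|^p\le Cn^{p/2}$ for $2<p<2b$. By Kolmogorov's criterion, the polygonal interpolations of $n^{-1/2}S_{\lfloor n\cdot\rfloor}$ are tight in $C[0,1]$. By uniform integrability, any limit has centered increments with the same variances as those of $\sigma W$.

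Consider increments over intervals separated by positive gaps. Lemma 1 applies with $\omega=O(\sqrt n)$ and $r\ge cn$, and it gives the error $O(n^b\theta_{\lfloor cn\rfloor})=o(1)$. Applying it successively shows that these increments are independent in the limit. By continuity of paths, the limit has independent increments. It is therefore Gaussian, and has the law of $\sigma W$.

(b) By monotonicity of $\theta$, there is $\alpha\in(0,1]$ such that $\theta_{2m}\ge6\alpha m^{-b}$ for infinitely many powers of two $m\ge4$. We use the construction with $a=b$ and with scales $m_1<m_2<\cdots$ chosen among these, subject to $m_{k+1}\ge64k\,m_k$.

Let $w_m$ equal $m^{-1/2}$ on the first half of its support and $-m^{-1/2}$ on the second half. For blocks $B,B'$ of scales $m<m'$, we have $|\langle w_B,w_{B'}\rangle|\le(m/m')^{1/2}$. The inner product vanishes unless $B$ straddles one of the three jumps of $w_{B'}$. Also, a block meets at most two blocks of each larger scale. The absolute row sums of the Gram matrix are thus at most $1+5\sum_{l\ge1}8^{-l}<2$, which gives (iii).

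Fix an even integer $Q\ge b$, and let $\nu_m=\nu=\delta_0+\alpha_1D^Q$. Then
$$\hat\nu(s)=1+\alpha_1(2-2\cos s)^Q\ge1.$$
For small $\alpha_1>0$, condition (i) holds because $\phi_{D^Q,1}/\phi$ is bounded below. Condition (ii) holds because (4.5) gives the bound $C\alpha_1(u/m)^Q$. Since $6\alpha\,m(r)^{-b}\le\theta_{2m(r)}\le\theta_r$, Lemma 5(b) shows that $\{X_k\}\in\mathcal W(\theta,\psi^{(b)})$. It also gives $\mathrm{Var}(S_n)\le Cn$, uniformly in the choice of scales.

We choose the scales inductively. Let $Y^{(k)}$ be built on $m_1,\dots,m_k$. It has a finite range of dependence by Lemma 5(b). By Hoeffding and Robbins (1948), $m^{-1/2}\sum_{i=1}^m\mathrm{sign}\,Y_i^{(k)}$ converges to $N(0,\sigma_k^2)$, where $\sigma_k^2\le C$. Let $\gamma_k\in[2c_0,1]$ be twice the density of $Y_0^{(k)}$ at zero.

Let $v_1,\dots,v_m$ be numbers with $|v_i|\le Qm^{-1/2}$. By Lemma 5(c), the variable $\mathrm{sign}(Y_i^{(k)}+v_i)-\mathrm{sign}\,Y_i^{(k)}$ has mean $\gamma_kv_i+O(1/m)$ and second moment $O(m^{-1/2})$. The finite range of dependence then gives, as $m\to\infty$,
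$$E\exp\Big(\frac{\mathrm is}{\sqrt m}\sum_{i=1}^m\mathrm{sign}(Y_i^{(k)}+v_i)\Big)=\exp\Big(-\frac{\sigma_k^2s^2}2+\frac{\mathrm is\gamma_k}{\sqrt m}\sum_{i=1}^mv_i\Big)+o(1),\tag{4.7}$$
uniformly in $v$ and in $|s|\le k$.

Now add the scale $m$ and condition on its blocks, of which at most two meet $[1,m]$. By (4.4), the new law on $[1,m]$ is a signed mixture of the laws of $Y^{(k)}+\sum_Bz_Bw_B$, in which each $z_B$ is integrated against $\nu$. By (4.7), the characteristic function of $S_m/\sqrt m$ for the new sequence is
$$e^{-\sigma_k^2s^2/2}F_{k,m}(s)+o(1),\qquad F_{k,m}(s)=E\prod_B\hat\nu(\gamma_ks\,c_B),\qquad c_B=\frac1{\sqrt m}\sum_{i=1}^mw_B(i).$$
Choose $m_{k+1}$ so large that the error is at most $1/k$ for $|s|\le k$. By Lemma 5(a), the later scales change the law on $[1,m_{k+1}]$ by at most $2\sum_{l>k+1}(m_{k+1}/m_l)^b$, which tends to zero.

Clearly $1\le F_{k,m}\le(1+4^Q\alpha_1)^2$. With probability at least $1/(4e)$, a block of scale $m$ starts in $(m/2,3m/4]$, and for that block $c_B\in[1/4,1/2]$. Hence $F_{k,m}(1)\ge1+c$, with $c>0$ independent of $k$ and $m$.

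Pass to a subsequence along which $\sigma_k\to\sigma_*$ and $S_{m_{k+1}}/\sqrt{m_{k+1}}$ converges in distribution. The characteristic function $f$ of the limit is real and satisfies
$$1\le f(s)e^{\sigma_*^2s^2/2}\le C\quad(s\in\mathbb R),\qquad f(1)e^{\sigma_*^2/2}\ge1+c.$$
If the limit were normal or degenerate, then $f(s)=e^{-\tau^2s^2/2}$ for some $\tau\ge0$. The first condition would force $\tau=\sigma_*$, which contradicts the second. □

## References

Beskos, A., Papaspiliopoulos, O., Roberts, G. O. and Fearnhead, P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes, *Journal of the Royal Statistical Society, Series B*, **68**, 333–382.

Bradley, R. C. and Pruss, A. R. (2009). A strictly stationary, $N$-tuplewise independent counterexample to the central limit theorem, *Stochastic Processes and their Applications*, **119**, 3300–3318.

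Dedecker, J., Gouëzel, S. and Merlevède, F. (2018). Large and moderate deviations for bounded functions of slowly mixing Markov chains, *Stochastics and Dynamics*, **18**, 1850017.

Dedecker, J., Merlevède, F. and Rio, E. (2023). Deviation inequalities for dependent sequences with applications to strong approximations, arXiv:2307.02255.

Derksen, H., Ivanov, P., Lee, C. H. and Viola, E. (2024). Pseudorandomness, symmetry, smoothing: II, arXiv:2407.12110.

Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures, *58th IEEE Symposium on Foundations of Computer Science*, 73–84.

Doukhan, P. and Louhichi, S. (1999). A new weak dependence condition and applications to moment inequalities, *Stochastic Processes and their Applications*, **84**, 313–342.

Doukhan, P. and Neumann, M. H. (2007). Probability and moment inequalities for sums of weakly dependent random variables, with applications, *Stochastic Processes and their Applications*, **117**, 878–903.

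Doukhan, P. and Wintenberger, O. (2007). An invariance principle for weakly dependent stationary general models, *Probability and Mathematical Statistics*, **27**, 45–73.

Hoeffding, W. and Robbins, H. (1948). The central limit theorem for dependent random variables, *Duke Mathematical Journal*, **15**, 773–780.

Hoffmann-Jørgensen, J. (1974). Sums of independent Banach space valued random variables, *Studia Mathematica*, **52**, 159–186.

Hwang, E. and Shin, D. W. (2014). A note on exponential inequalities of ψ-weakly dependent sequences, *Communications for Statistical Applications and Methods*, **21**, 245–251.

Rio, E. (2000). *Théorie Asymptotique des Processus Aléatoires Faiblement Dépendants*, Springer, Berlin.

Tran, L. T. (1990). Kernel density estimation on random fields, *Journal of Multivariate Analysis*, **34**, 37–53.
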